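# The Price of One Classifier in Sequential Auditing for f-Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

An $f$-DP claim is a whole curve, but auditors usually refute it at one point: they select a classifier and count its errors. We determine how many samples this reduction can waste. To every claimed curve we attach a *capacity* $\Lambda$, the effective number of independent operating points on it. In the worst case over violations, the best auditor with $k$ thresholds needs $\Lambda/k$ times as many samples as the best unrestricted auditor, at small significance levels and up to a lower-order term that is uniform over all claims. Retraining the classifier does not help. For $(\varepsilon,\delta)$-DP, the price of one classifier is $(\frac12+o(1))(\varepsilon+\log(1/\delta))$. For Gaussian, Laplace and pure DP claims, it is $(\frac12+o(1))\log n$ on violations detectable with about $n$ samples. A symmetric claim has bounded price exactly when $f(0)<1$ and $f(0)-f(\alpha)=O(\sqrt\alpha)$.

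## 1 Introduction

A proof of Differential Privacy (DP) describes an algorithm on paper, and an audit checks the implementation. The auditor runs the mechanism on two adjacent databases and tests whether the outputs are easier to tell apart than promised. Since one run may mean training a model, the number of runs is the main cost.

**Classifier-based auditing.** Most auditors reduce each output to one bit, a guess of the database that produced it [1, 3, 13]. Sequential auditors save runs by stopping as soon as the evidence suffices [7]. The APT procedure of Kutta, Dunsche, Wei and Zikas [11] combines both ideas for $f$-DP. It tunes a likelihood ratio threshold by a geometric rule and monitors the resulting error pair. Its sample size is within a logarithmic factor of the best test *based on the same classifier* [11, Remark 3.2].

**The price of one classifier.** This guarantee leaves open what was lost by committing to one classifier. The Neyman–Pearson lemma suggests that nothing was, since every violation is visible at some threshold. But a mechanism can cross the claimed curve slightly at many places, and the evidence from these places can be pooled. We ask how large the gain can be and how it depends on the claim.

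**Quantization.** The closest results come from information theory. Bhatt et al. [2] and Pensia, Jog and Loh [14] show that quantizing observations to $k+1$ levels costs a worst-case factor of order $1+(\log n)/k$ when separating two given distributions. An audit instead tests against *all* pairs of distributions that satisfy the claim. The answer then depends on the shape of the claim, and it need not grow with $n$.

Our contributions are as follows.

1. We determine the price of $k$ thresholds for every tradeoff curve, including the leading constant (Theorem 3.2).
2. We show that $k$ thresholds never yield more than $k$ times the evidence of the best single classifier (Lemma A.4).
3. We evaluate the price for the standard privacy notions and characterize the symmetric claims for which it is bounded (Theorem 4.1).
4. As a special case, we obtain the sharp constant in the quantization theorem of [2] for a uniform input bit (Section 4.2).

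**Paper structure.** Section 2 sets up the model. Section 3 defines the capacity and states the main theorem. Section 4 treats concrete claims and compares with prior work. All proofs are in the Appendix.

## 2 Background

### 2.1 $f$-Differential Privacy

Let $P,Q$ be the output distributions of a mechanism on two fixed adjacent databases. We write $Pg=\mathbb E_P[g]$, and logarithms are natural. A classifier $\phi$ with values in $[0,1]$ has errors $\alpha_\phi=P\phi$ and $\beta_\phi=1-Q\phi$.

A *claim* is a tradeoff function $f$, that is, a convex, continuous, non-increasing function on $[0,1]$ with $0\le f(\alpha)\le1-\alpha$. It is *symmetric* if $f=f^{-1}$. We call $(P,Q)$ *private* if $\beta_\phi\ge f(\alpha_\phi)$ for all $\phi$, and a *violation* otherwise.

Private pairs form a convex set and stay private under any channel (Markov kernel) $\kappa$. Moreover, some pair $(P_0,Q_0)$ has tradeoff curve exactly $f$, and by Blackwell's theorem every private pair on a finite set equals $(P_0\kappa,Q_0\kappa)$ for some $\kappa$ [4, 5].

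### 2.2 Sequential testing and sample size

In round $t$ the auditor receives independent outputs $X_t\sim P$ and $Y_t\sim Q$. An unrestricted auditor of level $\gamma$ is a stopping time $\tau$ with $\mathbb P(\tau<\infty)\le\gamma$ for every private pair. Stopping means rejecting the claim.

**Definition 2.1.** A *$k$-threshold auditor* has two parts.

- A *learner* chooses, before each round, a channel into the label set $\{0,\dots,k\}$. It may use all earlier outputs and labels. The channel is applied independently to $X_t$ and $Y_t$.
- A *monitor* is a stopping time of the labels. It must have level $\gamma$ for every private pair, on any output space, and every learner.

Cutting a score at $k$ thresholds gives such a channel, but we allow all channels. The case $k=1$ is the architecture of APT with adaptive classifiers [11, Appendix C], with an exact level in place of an asymptotic one.

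For a violation $(P,Q)$, let $n_k$ be the infimum of $\mathbb E\tau$ over $k$-threshold auditors, and $n_\infty$ the infimum over unrestricted ones. In both cases the auditor may be tuned to $(P,Q)$, which separates the cost of thresholding from the cost of learning. Define the *evidence rates*

$$I(P,Q)=\inf_{(P',Q')\text{ private}}\big\{\mathrm{KL}(P\|P')+\mathrm{KL}(Q\|Q')\big\},\qquad I_k(P,Q)=\sup_\kappa I(P\kappa,Q\kappa),$$

where $\kappa$ ranges over channels into $\{0,\dots,k\}$. Put $I_\infty=I$.

**Proposition 2.2.** For every violation, every $\gamma\in(0,1)$ and $1\le k\le\infty$,

$$\frac{\log(1/\gamma)}{I_k}\le n_k\le\frac{\log(4/\gamma)}{I_k}.$$

This adapts Wald's classical bounds [20]. It shows that $n_k/n_\infty\to I/I_k$ as $\gamma\to0$, uniformly over violations. At $\gamma=0.05$ the two ratios already agree within a factor $1.5$.

**Definition 2.3.** For $h\ge0$, the *price of $k$ thresholds* is

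$$\Pi_k(f,h)=\sup\Big\{\frac{I(P,Q)}{I_k(P,Q)}:\ (P,Q)\text{ a violation with }I(P,Q)\ge h\Big\},$$

with $\Pi_k=1$ if there is no such violation.

Thus $1/h$ is a sampling budget in units of $\log(1/\gamma)$, and $h=0$ admits all violations.

## 3 Methodology

### 3.1 The capacity of a claim

A *tangent* is a triple $z=(\alpha,\beta,\eta)$ with $\alpha>0$ and $\beta=f(\alpha)>0$, such that the line through $(\alpha,\beta)$ with slope $-\eta$ supports $f$. Then $0<\eta<\infty$. We write $b=1-\beta$, so that $b\ge\alpha$.

Each tangent gives a linear constraint: for every private $(P',Q')$ and every classifier $\phi$,

$$(Q'\phi-b)-\eta(P'\phi-\alpha)\le0.\tag{1}$$

For nested classifiers whose errors lie on the curve, the one-round estimates of these constraints have covariance

$$\Gamma(z,z')=\eta\eta'(\alpha\wedge\alpha'-\alpha\alpha')+(b\wedge b'-bb')>0.$$

This is the familiar covariance of the empirical ROC curve [9]. Put $\sigma(z)^2=\Gamma(z,z)$ and $\rho(z,z')=\Gamma(z,z')/(\sigma(z)\sigma(z'))$.

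**Definition 3.1.** The *capacity* of a set $S$ of tangents is

$$\operatorname{cap}(S)=\sup_\pi\Big(\sum_{z,z'}\pi_z\pi_{z'}\rho(z,z')\Big)^{-1},$$

where $\pi$ ranges over finitely supported probability measures on $S$, and $\operatorname{cap}(\emptyset)=0$. The capacity of the claim at resolution $h\ge 0$ is

$$\Lambda_f(h)=\operatorname{cap}\{z:\alpha\ge h,\ \beta\ge h\}.$$

A set of $m$ nearly uncorrelated tangents has capacity close to $m$, while nearly identical tangents have capacity close to $1$. For general similarity matrices, this quantity is known as maximum diversity [12].

### 3.2 The price of thresholding

**Theorem 3.2.** There is a universal constant $C$ such that the following hold for every claim $f$ and every $k\ge1$.

a) For every $h>0$, and for $h=0$ if $\Lambda_f(0)<\infty$,

$$\Big|\Pi_k(f,h)-\frac{\Lambda_f(h)}k\Big|\le C\Big(1+\frac{\Lambda_f(h)}k\Big)^{5/6}.$$

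b) At $h=0$ the lower bound has no error term: $\Pi_k(f,0)\ge\Lambda_f(0)/k$.

**Remark 3.3.** Since $\Pi_k\ge1$, the price is always within universal constant factors of $1+\Lambda/k$. It equals $(1+o(1))\Lambda/k$ whenever $\Lambda/k\to\infty$, however $f$, $h$ and $k$ vary. Hence order $1+\Lambda$ thresholds are necessary and sufficient to be within a constant factor of optimal on all violations with $I\ge h$.

### 3.3 Pooling thresholds

The auditor behind the theorem is simple. Take tangents $z_i$, classifiers $\phi_i$ and weights $w_i\ge0$, and put

$$U_w=-\sum_iw_i\eta_i(\phi_i-\alpha_i),\qquad V_w=\sum_iw_i(\phi_i-b_i).\tag{2}$$

By (1), $P'U_w+Q'V_w\le0$ for every private pair. If $U_w,V_w>-1$, the AM–GM inequality gives $(1+P'U_w)(1+Q'V_w)\le1$. By Ville's inequality, stopping when

$$\prod_{s\le t}\big(1+U_w(X_s)\big)\big(1+V_w(Y_s)\big)\ge1/\gamma\tag{3}$$

has level $\gamma$. Product bets of this kind are used for two-sample testing in [19], and the link between optimal bets and KL projections is developed in [8].

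For the upper bound, we show that an optimal bet has the form (2) with nested classifiers. We then keep $k$ of them at random, following Maurey's sampling method [15]. This preserves the mean and inflates the variance by at most $1+\Lambda/k$. For the lower bound, we push many points of the claimed curve outward by the same number of standard deviations, so that no threshold stands out.

## 4 Case Studies

### 4.1 Standard privacy claims

**Theorem 4.1.**

a) For every claim and $0<h<1$, we have $\Lambda_f(h)\le2+\log(1/h)$.

b) Suppose $f$ is symmetric, $f(0)=1$, and $\eta\alpha/b\to1$ along tangents with $\alpha\to0$. Then $\Lambda_f(h)=(\frac12+o(1))\log(1/h)$ as $h\to0$.

c) Let $f(\alpha)=\max\{0,\,1-\delta-e^\varepsilon\alpha,\,e^{-\varepsilon}(1-\delta-\alpha)\}$ be the $(\varepsilon,\delta)$-DP claim with $0<\delta<1$. As $\delta\to0$, uniformly in $\varepsilon\ge0$,

$$\Lambda_f(0)=\big(\tfrac12+o(1)\big)\big(\varepsilon+\log(1/\delta)\big).$$

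For all parameter values,

$$\Lambda_f(0)\ge(1-4\sqrt\delta)\Big(2+\tfrac12\log\Big(1+\frac{e^\varepsilon(1-\delta)}\delta\Big)\Big)-\frac{12}{1+e^\varepsilon}.\tag{4}$$

d) A symmetric claim has $\Lambda_f(0)<\infty$ if and only if $f(0)<1$ and $f(0)-f(\alpha)=O(\sqrt\alpha)$ as $\alpha\to0$.

Part b) covers pure DP and the Laplace curve, which are linear near $0$. It also covers Gaussian DP, by Mills' ratio. Combining the two theorems gives the following prices.

| Claim | Violations considered | Price of one classifier |
|---|---|---|
| Gaussian DP, Laplace, pure DP | $I\ge1/n$ | $(\frac12+o(1))\log n$ |
| $(\varepsilon,\delta)$-DP, $\delta\to0$ | all | $(\frac12+o(1))(\varepsilon+\log\frac1\delta)$ |
| Any claim | $I\ge1/n$ | at most $(1+o(1))\log n$ |

**Interpretation of the results.** A positive $\delta$ caps the price, however subtle the violation. For Gaussian DP, no fixed number of thresholds is within a constant factor of optimal.

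The effect is visible at realistic parameters. The DP-SGD run in [11] carries the guarantee $(\varepsilon,\delta)=(6.56,10^{-5})$, for which (4) gives $\Pi_1(f,0)>10.8$. By Proposition 2.2, some violation of this claim forces every one-classifier auditor at level $0.05$ to use more than seven times the optimal expected number of samples.

### 4.2 Comparison to Prior Work

**Threshold sweeps.** Recent auditors inspect many rejection regions through simultaneous confidence bounds [6, 10, 18]. A sweep rejects when one region is significant on its own, so it does not pool evidence. With a fixed number of regions, Stein's lemma applied to each shows that a sweep needs $(1-o(1))\log(1/\gamma)/I_1$ samples for non-vanishing power as $\gamma\to0$. It therefore pays the price of one classifier.

**Quantization.** The bounds of [14] hold up to constant factors. They cover simple hypotheses and, through least favorable distributions, total variation neighborhoods of them. The quantized e-variables of [17] also reach composite hypotheses through least favorable distributions. Neither work gives a price that depends on a tradeoff curve.

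For $f(\alpha)=1-\alpha$, the rate $I$ is twice the mutual information between a uniform bit and the output. Theorems 3.2 and 4.1b then give the following. Among channels with a uniform binary input and mutual information at least $m$, the smallest fraction retained by the best $M$-level quantizer is

$$(2+o(1))\frac{M-1}{\log(1/m)}\qquad\text{as }m\to0,\quad 2\le M=o(\log(1/m)).$$

For binary inputs and with logarithms to base 2, [2, Theorem 1] places the corresponding constant between $1/208$ and $3$. For a uniform input, it is exactly $2/\log2\approx2.885$.

**Scope.** The price is a worst case over violations, and a particular bug may cost much less. We assume independent runs and do not bound the cost of learning the weights in (2). Our constant $C$ is large, and we do not claim that the exponent $5/6$ is optimal.

## A Proofs and Technical Details

### A.1 Preliminaries

**Reduction to finite spaces.** The rate $I$ is convex in $(P,Q)$, and neither $I$ nor $I_k$ increases under a channel. On a finite space the private pairs form a compact set. There the infimum defining $I$ is attained, $I$ is lower semicontinuous, and $I>0$ for violations. In particular, every violation has $I_1>0$.

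Call a pair *regular* if it lives on a finite space and both laws are strictly positive. On a finite space, mixing both laws with a vanishing amount of the uniform law gives regular post-processings whose rates converge to $I(P,Q)$.

On a general space, put $R=(P+Q)/2$ and partition according to short intervals of $dP/dR\in[0,2]$, ignoring null cells. Denote cell probabilities by a bar. Take an optimal private pair for $(\bar P,\bar Q)$ and spread it within each cell according to $R$. The result is private, so

$$I(P,Q)\le I(\bar P,\bar Q)+[\mathrm{KL}(P\|R)-\mathrm{KL}(\bar P\|\bar R)]+[\mathrm{KL}(Q\|R)-\mathrm{KL}(\bar Q\|\bar R)].$$

Both brackets vanish with the mesh, since $x\log x$ is uniformly continuous on $[0,2]$. Hence

$$I(P,Q)=\sup\{I(P\kappa,Q\kappa):(P\kappa,Q\kappa)\text{ regular}\}.\tag{5}$$

**Lemma A.1.** If $U_w,V_w$ in (2) are bounded away from $-1$ from above, then

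$$I(P,Q)\ge P\log(1+U_w)+Q\log(1+V_w).$$

If the $\phi_i$ with $w_i>0$ are indicators of at most $k$ nested sets, the same bound holds for $I_k$.

*Proof.* The variational formula for KL gives

$$\mathrm{KL}(P\|P')\ge P\log(1+U_w)-\log(1+P'U_w)\ge P\log(1+U_w)-P'U_w.$$

Add the analogous bound for $Q$ and use $P'U_w+Q'V_w\le0$. For the second statement, apply the first to the label that counts how many of the sets contain the output. ∎

**Norms.** All weight vectors below are nonnegative. Put $\langle v,w\rangle=\sum_{i,j}v_iw_j\Gamma(z_i,z_j)$ and $\sigma_i=\sigma(z_i)$. Then

$$\operatorname{cap}(S)=\sup_{w\ne0\text{ on }S}\Big(\sum_iw_i\sigma_i\Big)^2\Big/\|w\|^2.\tag{6}$$

Since $\Gamma>0$, the entrywise inequality $v\le w$ implies $\|v\|^2\le\langle v,w\rangle\le\|w\|^2$. Also $\|v+w\|^2\ge\|v\|^2+\|w\|^2$, so by Cauchy–Schwarz capacity is subadditive under unions.

A *realization* of finitely many tangents is a pair $(P',Q')$ with nested sets $E_i$ such that $P'(E_i)=\alpha_i$ and $Q'(E_i)=b_i$. One always exists, since $b$ is nondecreasing in $\alpha$. With $\phi_i=1_{E_i}$,

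$$\langle v,w\rangle=P'[U_vU_w]+Q'[V_vV_w].\tag{7}$$

Finally, let $M(w)=\max\{\sum_iw_i\eta_i,\ \sum_iw_i\}$.

**Lemma A.2.** Let $t>0$.

a) If all $\alpha_i,\beta_i\ge t$, then $|U_w|,|V_w|\le\|w\|/\sqrt t$ for any classifiers, and $M(w)\le2\|w\|/\sqrt t$.

b) If all $\alpha_i\le t$, or all $\beta_i\le t$, then $\sum_iw_i\sigma_i\le\|w\|+3\sqrt t\,M(w)$.

c) For $0<h\le t$, we have $\Lambda_f(h)\le\Lambda_f(t)+98t/h$.

*Proof.* Fix a realization.

a) The smallest set and the complement of the largest set have mass at least $t$ under both laws. Evaluating $U_w$ and $V_w$ there, (7) shows that each of

$$\sum w_i\eta_i(1-\alpha_i),\qquad\sum w_i\eta_i\alpha_i,\qquad\sum w_i(1-b_i),\qquad\sum w_ib_i$$

is at most $\|w\|/\sqrt t$. Both assertions follow.

b) Suppose all $\alpha_i\le t$. Put $\psi_i=1_{E_i}-b_i$, with norms in $L^2(Q')$, so that $\sigma_i\le\eta_i\sqrt t+\|\psi_i\|$. Let $E_0$ be the largest of the sets. The supporting line at $z_i$ gives $b_0-b_i\le\eta_it$, hence $\|\psi_i-\psi_0\|\le\sqrt{\eta_it}$. Two triangle inequalities and Cauchy–Schwarz yield

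$$\sum_i w_i\|\psi_i\|\le\Big\|\sum_i w_i\psi_i\Big\|+2\sum_i w_i\sqrt{\eta_it}\le\|w\|+2\sqrt t\,M(w).$$

If all $\beta_i\le t$, work in $L^2(P')$ with $\psi_i=1_{E_i}-\alpha_i$, weights $w_i\eta_i$, and $E_0$ the smallest set. Now $\sigma_i\le\sqrt t+\eta_i\|\psi_i\|$ and $\alpha_i-\alpha_0\le t/\eta_i$, and the same computation applies.

c) By a), b) and (6), each of the sets $\{h\le\alpha<t,\ \beta\ge h\}$ and $\{h\le\beta<t,\ \alpha\ge h\}$ has capacity at most $(1+6\sqrt{t/h})^2\le49t/h$. Apply subadditivity. ∎

### A.2 The optimal bet

**Lemma A.3.** Let $(P,Q)$ be a regular violation. There are tangents $z_i$, weights $w_i>0$, and a private realization $(P',Q')$ with distinct sets $E_i$, such that $U=U_w$ and $V=V_w$ satisfy

$$P=(1+U)P',\qquad Q=(1+V)Q',\qquad I=P\log(1+U)+Q\log(1+V).$$

Moreover, $|U|,|V|<1$ and $M(w)\le2$.

*Proof.* Let $(P',Q')$ attain $I$. Its mass functions $p',q'$ are strictly positive. Privacy is equivalent to the finitely many convex constraints

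$$f(P'(E))+Q'(E)-1\le0\qquad(E\text{ nonempty and proper}).$$

If $f(\alpha)=1-\alpha$, these are affine. Otherwise $f(\alpha)<1-\alpha$ on $(0,1)$, and two uniform laws satisfy them strictly. In both cases the Kuhn–Tucker theorem applies [16, Theorems 28.2–28.3]. It gives multipliers $w_E\ge0$ on the tight sets, supporting slopes $-\eta_E$, and constants $\lambda,\lambda'$ with

$$p/p'=\lambda-\sum_Ew_E\eta_E1_E,\qquad q/q'=\lambda'+\sum_Ew_E1_E.$$

We next make the sets nested. By (1), a tight set with slope $-\eta$ maximizes $Q'(F)-\eta P'(F)$ over all sets $F$. Every other maximizer has its error pair on the same supporting line, and is therefore tight too. The maximizers are exactly the sets between $\{q'>\eta p'\}$ and $\{q'\ge\eta p'\}$. In particular, maximizers for different $\eta$ are nested.

For each $\eta$, rewrite $\sum_{\eta_E=\eta}w_E1_E$ as a positive combination of the indicators of its upper level sets. These are nested maximizers, and the full set can be absorbed into $\lambda,\lambda'$. If a set occurs with several slopes, add the weights and take the weighted average of the slopes. Normalization of $P$ and $Q$ fixes the constants and gives the stated form.

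Finally, the pair of two point masses at the same point is private, so $U+V\le0$ pointwise. Since $U,V>-1$, we get $U,V<1$. The two sums in $M(w)$ are the oscillations of $U$ and $V$, so $M(w)\le2$. ∎

**Proof of Proposition 2.2.** For the upper bound, fix $0<r<I_k$ and a channel whose label pair is regular with rate at least $r$. For $k=\infty$, use (5). Run (3) on the labels with the bet of Lemma A.3. Under a private pair and any learner, the labels are conditionally private in each round, so the level is $\gamma$. Under $(P,Q)$, the log-increments are i.i.d., bounded, at most $\log4$, and have mean at least $r$. Wald's identity gives $\mathbb E\tau\le\log(4/\gamma)/r$.

For the lower bound, let $k<\infty$ and $\mathbb E\tau<\infty$. Given a label history, the next label pair follows a mixture of laws $P\kappa\otimes Q\kappa$. These lie in a finite-dimensional simplex, so the mixture can be taken finite, with channels $\kappa_j$ and probabilities $\lambda_j$.

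By Blackwell's theorem, choose $\kappa_j'$ such that $(P_0\kappa_j',Q_0\kappa_j')$ attains $I(P\kappa_j,Q\kappa_j)$. Consider the private pair $(P_0,Q_0)$ with the learner that, after this history, picks $\kappa'_j$ with probability $\lambda_j$. By convexity of KL, the conditional label laws in the two experiments have divergence at most $I_k$.

By the chain rule, the label sequences stopped at $\tau\wedge n$ have divergence at most $I_k\mathbb E\tau$. The event $\{\tau\le n\}$ has probability tending to $1$ in the first experiment and at most $\gamma$ in the second. Data processing gives $I_k\mathbb E\tau\ge\log(1/\gamma)$. For $k=\infty$, apply this last step to the raw outputs and an arbitrary private pair. ∎

**Lemma A.4.** Every pair satisfies $I_k\le kI_1$.

*Proof.* It suffices to prove $I\le kI_1$ for a regular violation on $k+1$ points. Lemma A.3 gives sets $E_1\subset\dots\subset E_m$ with $m\le k$. Let $U_i,V_i$ be the $i$-th summands of $U,V$. Every sum of some of the $U_i$ is smallest on $E_1$, where it is at least $U>-1$.

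Fix $j\ge2$, and put $A=\sum_{i<j}U_i$, $B=U_j$ and $a=\max A\ge0$. Outside $E_j$ we have $A=a$. On $E_j$ we have $B<0$, so $x\mapsto(1+x)/(1+x+B)$ is decreasing. Hence, everywhere,

$$\frac{(1+A)(1+B)}{1+A+B}\ge\frac{1+a}{1+a/(1+B)}.$$

By Jensen's inequality, the $P$-mean of the logarithm of the left side is at least $\log(1+a)-\log\big(1+aP[1/(1+B)]\big)$. Furthermore,

$$P\Big[\frac1{1+B}\Big]=1+\sum_{i\ne j}P'\Big[\frac{U_i}{1+B}\Big]\le1.$$

Indeed, $1/(1+B)$ is a constant plus a positive multiple of $1_{E_j}$, while $P'U_i=0$ and $P'[U_i1_{E_j}]\le0$. Therefore

$$P\log(1+A+B)\le P\log(1+A)+P\log(1+B).$$

By induction, $P\log(1+U)\le\sum_iP\log(1+U_i)$. The same argument applies to $V$ under $Q$, using the complements of the $E_i$. By Lemma A.1,

$$I\le\sum_{i=1}^m\big[P\log(1+U_i)+Q\log(1+V_i)\big]\le kI_1.\qquad∎$$

### A.3 Upper bound on the price

**Lemma A.5.** For $h>0$ and $K\ge2$,

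$$\Pi_k(f,h)\le\max\Big\{43^2K^6,\ \Big(1+\frac{16}K\Big)\Big(1+\frac{\Lambda_f(h)}k\Big)\Big\}.$$

*Proof.* By (5), it suffices to bound $I/I_k$ for regular violations with $I\ge h/4$. Apply Lemma A.3 and put $J=\|w\|^2$. For any weights $v$ on the same tangents, (7) gives

$$PU_v+QV_v=\langle v,w\rangle.\tag{8}$$

Since $\log(1+x)\le x$, we have $I_1\le I\le J$. Set $t=K^2J\ge h$. Split $w=w^c+w^e$, where the *central* part $w^c$ carries the tangents with $\alpha_i,\beta_i\ge t$ and the *edge* part $w^e$ carries the rest.

*Step 1: the edge part.* Let $e_i$ be the $i$-th unit weight vector and $0<s\le1/(2+2\eta_i)$. Apply Lemma A.1 to $se_i$, using $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$, together with $P\le2P'$ and $Q\le2Q'$. This gives

$$I_1\ge s\langle e_i,w\rangle-2s^2\sigma_i^2.$$

The choice $1/s=2+2\eta_i+\sigma_i\sqrt{2/I_1}$ yields $\langle e_i,w\rangle\le2(1+\eta_i)I_1+3\sigma_i\sqrt{I_1}$. Lemma A.2b, applied to each of the two edges, gives $\sum_iw_i^e\sigma_i\le2(\sqrt J+6\sqrt t)\le13K\sqrt J$. Hence

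$$\langle w^e,w\rangle\le8I_1+39K\sqrt{I_1J}\le43K\sqrt{I_1J}.$$

If $I_1\ge J/(43^2K^6)$, we are done. Otherwise

$$\|w^e\|^2\le\langle w^e,w\rangle\le J/K^2,\qquad G:=\langle w^c,w\rangle\ge(1-K^{-2})J.\tag{9}$$

*Step 2: $I$ is at most about $J/2$.* On $[-1,1]$ we have $(1+x)\log(1+x)-x\le(x^2+|x|^3)/2$. Also $|U|^3\le U^2|U_{w^c}|+|U||U_{w^e}|$, and $|U_{w^c}|\le1/K$ by Lemma A.2a. The same holds for $V$. Cauchy–Schwarz and (9) give $P'|U|^3+Q'|V|^3\le2J/K$. Therefore

$$I\le(1+2/K)\,J/2.\tag{10}$$

*Step 3: bets on $k$ central tangents.* Let $u$ be supported on at most $k$ central tangents, with $\|u\|^2\le J$. Then $|U_u|,|V_u|\le\|u\|/\sqrt t\le1/K$, and

$$PU_u^2+QV_u^2=\|u\|^2+P'[UU_u^2]+Q'[VV_u^2]\le\|u\|^2+\frac{\|u\|^2\sqrt J}{\sqrt t}=\Big(1+\frac1K\Big)\|u\|^2.$$

We use the elementary bound

$$\log(1+x)\ge x-\frac{x^2}{2(1-\xi)}\qquad(x\ge-\xi,\ 0\le\xi<1).\tag{11}$$

With Lemma A.1 and (8), it gives $I_k\ge\langle u,w\rangle-c\|u\|^2/2$, where $c=(K+1)/(K-1)$.

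Given any $v\neq0$ on at most $k$ central tangents, take $u=\langle v,w\rangle v/(c\|v\|^2)$. It has $\|u\|^2\le J$ by Cauchy–Schwarz, so

$$\langle v,w\rangle^2\le2c\,I_k\|v\|^2.\tag{12}$$

*Step 4: sampling.* Let $W=\sum_iw^c_i\sigma_i$. By (6), $W^2\le\Lambda_f(h)\|w^c\|^2$. Draw $i_1,\dots,i_k$ independently with probabilities $w^c_i\sigma_i/W$, and put

$$v=\frac Wk\sum_{l=1}^k\frac{e_{i_l}}{\sigma_{i_l}}.$$

Then $\mathbb Ev=w^c$ and

$$\mathbb E\|v\|^2=\Big(1-\frac1k\Big)\|w^c\|^2+\frac{W^2}k\le\Big(1+\frac{\Lambda_f(h)}k\Big)G.$$

Take expectations in (12) and use $\mathbb E\langle v,w\rangle^2\ge G^2$. This gives $G\le2cI_k(1+\Lambda_f(h)/k)$. Together with (9) and (10),

$$\frac I{I_k}\le\frac{K(K+2)}{(K-1)^2}\Big(1+\frac{\Lambda_f(h)}k\Big)\le\Big(1+\frac{16}K\Big)\Big(1+\frac{\Lambda_f(h)}k\Big).\qquad∎$$

### A.4 Lower bound on the price

**Lemma A.6.** For $h>0$ and $K\ge10$, we have $\Pi_1(f,h)\ge(1-6/K)\,\Lambda_f(K^2h)$.

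*Proof.* Put $t=K^2h$ and $\xi=2/K$. Take any nonzero weights $w$ on tangents with $\alpha_i,\beta_i\ge t$; if there are no such tangents, the bound is trivial. Scale $w$ so that $\|w\|^2=4h$, and let

$$L=\Big(\sum_i w_i\sigma_i\Big)^2\Big/\|w\|^2\ge1,\qquad\theta=2\sqrt{h/L}.$$

Move each point $(\alpha_i,b_i)$ outward to

$$x_i=\alpha_i-\frac{\theta\eta_i\alpha_i(1-\alpha_i)}{\sigma_i},\qquad y_i=b_i+\frac{\theta b_i(1-b_i)}{\sigma_i}.$$

The displacements are at most $\theta\sqrt{\alpha_i(1-\alpha_i)}$ and $\theta\sqrt{b_i(1-b_i)}$. Since $\theta\le\xi\sqrt t$ and $\alpha_i,b_i\in[t,1-t]$,

$$0\le\alpha_i-x_i\le\xi\min\{\alpha_i,1-\alpha_i\},\qquad0\le y_i-b_i\le\xi\min\{b_i,1-b_i\}.\tag{13}$$

Let $(P,Q)$ be a pair whose tradeoff curve is the lower convex envelope of $(0,1)$, $(1,0)$ and the points $(x_i,1-y_i)$. Because $x_i\le y_i$, its set of attainable points $(P\phi,Q\phi)$ is the convex hull of $(0,0)$, $(1,1)$, the points $(x_i,y_i)$, and their reflections $(1-x_i,1-y_i)$. Choose classifiers with $(P\phi_i,Q\phi_i)=(x_i,y_i)$.

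*One classifier.* The function $(x,y)\mapsto I(\mathrm{Ber}(x),\mathrm{Ber}(y))$ is convex, invariant under reflection, and zero at $(0,0)$ and $(1,1)$. So $I_1$ is its value at some $(x_i,y_i)$. The pair $(\mathrm{Ber}(\alpha_i),\mathrm{Ber}(b_i))$ is private, by convexity of $f$. Taylor's theorem for the binary KL divergence and (13) give

$$I_1\le\frac1{2(1-\xi)}\max_i\Big[\frac{(x_i-\alpha_i)^2}{\alpha_i(1-\alpha_i)}+\frac{(y_i-b_i)^2}{b_i(1-b_i)}\Big]=\frac{\theta^2}{2(1-\xi)}=\frac{2h}{(1-\xi)L}.$$

*All classifiers together.* We have $PU_w+QV_w=\theta\sum_iw_i\sigma_i=4h$, and $|U_w|,|V_w|\le\xi$ by Lemma A.2a. For $\alpha_i\le\alpha_j$, the inequality $\phi_i\phi_j\le\phi_i$ and (13) give

$$P[(\phi_i-\alpha_i)(\phi_j-\alpha_j)]\le x_i(1-\alpha_j)+\alpha_i(\alpha_j-x_j)\le(1+\xi)\alpha_i(1-\alpha_j),$$

$$Q[(\phi_i-b_i)(\phi_j-b_j)]\le y_i(1-b_j)+b_i(b_j-y_j)\le(1+\xi)b_i(1-b_j).$$

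Hence $PU_w^2+QV_w^2\le(1+\xi)4h$. By Lemma A.1 and (11),

$$I\ge4h-\frac{2h(1+\xi)}{1-\xi}=\frac{2h(1-3\xi)}{1-\xi}\ge h,$$

where the last step uses $\xi\le1/5$. So the pair is admissible in Definition 2.3, and $I/I_1\ge(1-3\xi)L$. Take the supremum over $w$. ∎

### A.5 Proof of Theorem 3.2

Let $h>0$, $\Lambda=\Lambda_f(h)$ and $x=1+\Lambda/k$. Note that $\Lambda<\infty$ by Lemma A.2c, since $\Lambda_f(t)=0$ for $t\ge1$.

Lemma A.5 with $K=\max\{2,(x/43^2)^{1/6}\}$ gives $\Pi_k\le\Lambda/k+Cx^{5/6}$.

Lemmas A.6 and A.2c with $K=10+\Lambda^{1/3}$ give

$$\Pi_1\ge\Lambda-6\Lambda/K-98K^2\ge\Lambda-C(1+\Lambda)^{2/3}.$$

By Lemma A.4, $\Pi_k\ge\Pi_1/k\ge\Lambda/k-Cx^{2/3}$. This proves a) for $h>0$. Both $\Pi_k$ and $\Lambda_f$ increase to their values at $0$ as $h\downarrow0$, which gives the case $h=0$.

For b), fix $K$ in Lemma A.6 and let $h\downarrow0$. Then let $K\to\infty$ and apply Lemma A.4. ∎

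## B Capacity Calculations

We prove Theorem 4.1 using three tools.

**Logit coordinates.** Let $\ell(x)=\log\frac x{1-x}$. Define $\vartheta(z)\in(0,\pi/2)$ by $\cos\vartheta=\eta\sqrt{\alpha(1-\alpha)}/\sigma$. Then

$$\rho(z,z')=\cos\vartheta\cos\vartheta'\,e^{-|\ell(\alpha)-\ell(\alpha')|/2}+\sin\vartheta\sin\vartheta'\,e^{-|\ell(b)-\ell(b')|/2}.\tag{14}$$

**Intervals.** On an interval of length $L$, put $N=1+L/4$. Let $\nu$ be the probability measure with density $1/(4N)$ and mass $1/(2N)$ at each endpoint. Direct integration gives

$$\int e^{-|x-y|/2}\,d\nu(y)=1/N\qquad\text{for all }x\text{ in the interval}.\tag{15}$$

The kernel is positive definite, so this *equilibrium measure* minimizes the energy $\iint e^{-|x-y|/2}\,d\pi\,d\pi$ over probability measures $\pi$, with minimum $1/N$. This computation is classical; see [21]. Below, measures stand in for finitely supported weights, which is justified by discretizing the continuous bounds that we integrate.

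**Mirroring.** For symmetric $f$, the map $z\mapsto\tilde z=(\beta,\alpha,1/\eta)$ preserves tangents, and $\Gamma(\tilde z,\tilde z')=\Gamma(z,z')/(\eta\eta')$. It therefore preserves $\rho$. Let $\alpha_*$ be the fixed point of $f$. For $\alpha,\alpha'\le\alpha_*$,

$$\eta'\,\Gamma(z,\tilde z')=\eta\alpha b'+\eta'\alpha'b.\tag{16}$$

**Proof of a).** Both $\ell(\alpha)$ and $\ell(b)$ lie in an interval of length $2\log(1/h)$. Put $N=1+\frac12\log(1/h)$. By (14) and (15), the energy of any $\pi$ is at least

$$\frac{(\int\cos\vartheta\,d\pi)^2+(\int\sin\vartheta\,d\pi)^2}N\ge\frac1{2N},$$

because $\cos\vartheta+\sin\vartheta\ge1$. ∎

**Proof of b).** As $\alpha\to0$, the almost-everywhere derivative

$$\frac{d\ell(b)}{d\ell(\alpha)}=\frac{\eta\alpha(1-\alpha)}{b(1-b)}$$

tends to $1$. Also $\cot^2\vartheta\sim\eta$, and $\eta$ is monotone, so $\vartheta$ converges. Given $\xi\in(0,\frac12)$, there is therefore $a\in(0,\alpha_*)$ such that for $\alpha,\alpha'\le a$ and $D=|\ell(\alpha)-\ell(\alpha')|$,

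$$(1-\xi)e^{-(1+\xi)D/2}\le\rho(z,z')\le e^{-(1-\xi)D/2}.$$

By the left inequality, the tail $\{h\le\alpha\le a\}$ and its mirror image each have capacity at most $\big(1+\frac{1+\xi}4\log\frac1h\big)/(1-\xi)$. The remaining tangents contribute at most $\Lambda_f(a)<\infty$. Subadditivity gives the upper bound.

For the lower bound, put half of the mass on each tail, using the equilibrium measure in the coordinate $(1-\xi)\ell(\alpha)$. The energy within the tails totals at most $(2+o(1))/((1-\xi)\log\frac1h)$.

Both $\eta\alpha/\sigma$ and $b/\sigma$ are at most $e^{\ell(b)/2}$. So (16) gives $\rho(z,\tilde z')\le2e^{\ell(b)/2}e^{\ell(b')/2}$. Each factor decays exponentially along the tail, so the cross energy is $O(\log^{-2}\frac1h)$. Let $h\to0$ and then $\xi\to0$. ∎

**Proof of c).** Here $\alpha_*=(1-\delta)/(1+e^\varepsilon)$. On the left segment $0<\alpha\le\alpha_*$ we have $\eta=e^\varepsilon$ and $b=\delta+\eta\alpha$. Put $H=\eta^2\alpha+b$. It increases from $\delta$ to $H_*=\delta+\eta(1-\delta)\le\eta$. Let $N=1+\frac14\log(H_*/\delta)$. For $\alpha\le\alpha'$,

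$$(1-b')H\le\Gamma(z,z')\le H,\qquad\eta^2\alpha^2\le\alpha H,\qquad b^2\le(\delta+\alpha)H.\tag{17}$$

The last inequality is Cauchy–Schwarz. It follows that $\sigma^2=H-\eta^2\alpha^2-b^2\ge(1-\delta-2\alpha)H$.

*Lower bound.* Let $\nu$ be the equilibrium measure in the coordinate $\log H$. Use the weights $d\nu/\sqrt H$ on the left segment and $\eta\,d\nu/\sqrt H$ on its mirror image. Since $\alpha\le\alpha_*H/H_*$, (15) gives $\int\sqrt\alpha\,d\nu\le\sqrt{\alpha_*}/N$, and hence $\int\alpha\,d\nu\le\alpha_*/N$. Therefore

$$\sum w\sigma\ge2\int(1-\delta-2\alpha)\,d\nu\ge2\Big(1-\delta-\frac{2\alpha_*}N\Big).$$

By (15), (16) and (17),

$$\|w\|^2\le\frac2N+4\int\sqrt\alpha\,d\nu\int\sqrt{\delta+\alpha}\,d\nu\le\frac2N\Big(1+2\sqrt{\alpha_*\delta}+\frac{2\alpha_*}N\Big).$$

Now (6) gives

$$\Lambda_f(0)\ge2N\big(1-2\delta-2\sqrt{\alpha_*\delta}\big)-12\alpha_*\ge2N(1-4\sqrt\delta)-12\alpha_*,$$

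which implies (4).

*Upper bound.* Fix $\xi\in(0,\frac12)$ and let $\delta\le\xi/2$. Consider three sets of tangents.

- On the part of the left segment with $b\le\xi$, (17) gives $\rho\ge(1-\xi)e^{-|\log H-\log H'|/2}$. The capacity is at most $N/(1-\xi)$.
- On the rest of that segment, $\eta\alpha\ge\xi/2$ and $\alpha\le\frac12$. So $\Gamma\ge\eta\xi/4$ and $\sigma^2\le\eta$, and the capacity is at most $4/\xi$.
- Tangents at the kink with $\eta\ge1$ have $\vartheta\le\pi/4$. So $\rho\ge\frac12$, and the capacity is at most $2$.

These sets and their mirror images cover all tangents, so $\Lambda_f(0)\le2N/(1-\xi)+8/\xi+4$. Finally, $2N=\frac12(\varepsilon+\log\frac1\delta)+O(1)$ uniformly in $\varepsilon$. Let $\delta\to0$ and then $\xi\to0$. ∎

**Proof of d).** The case $f\equiv0$ is trivial, so assume $\alpha_*>0$.

Suppose $f(0)<1$ and $f(0)-f(\alpha)\le A\sqrt\alpha$ for some constant $A$. The supporting line gives $\eta\alpha\le f(0)-f(\alpha)$, so $\sigma^2\le A^2+1$. For $\alpha,\alpha'\le\alpha_*$ we also have $\Gamma\ge(1-f(0))\alpha_*$. Thus $\rho$ is bounded below on this half of the curve and on its mirror image, and $\Lambda_f(0)<\infty$.

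Conversely, suppose one of the two conditions fails.

- If $f(0)=1$, then $\ell(\alpha)$ and $\ell(b)$ both tend to $-\infty$ as $\alpha\to0$.
- If $f(0)-f(\alpha)$ is not $O(\sqrt\alpha)$, then $\eta^2\alpha$ is unbounded near $0$, since otherwise integrating the slope would give that bound. So $\sin\vartheta\to0$ along some sequence with $\alpha\to0$.

In either case, (14) yields a sequence of tangents whose correlation with every fixed tangent tends to $0$. For any $m$, we can therefore choose $m$ tangents successively with pairwise correlations at most $1/m$. The uniform measure on them has energy at most $2/m$. Hence $\Lambda_f(0)\ge m/2$ for all $m$. ∎
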